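# Recursively Scaled ADMM: A Convergence Rate That Depends Only on the Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a way of scheduling the steps of the alternating direction method of multipliers (ADMM) that reaches accuracy $\epsilon$ in $O(\chi\log^2(1/\epsilon))$ steps on every separable convex problem with a primal-dual solution. Here $\chi$ is a condition number of the constraint matrix alone. No smoothness, strong convexity, polyhedrality or rank condition is needed. We also prove that this bound is optimal, up to a factor $\log\chi$, among splitting methods with scalar stepsizes, even on strongly convex problems. Consequences include a high-accuracy stochastic ADMM for arbitrary separable penalties, and a first-order method for linear programming whose cost is linear, rather than cubic, in the circuit imbalance.

## I. Introduction

Many estimators in machine learning are computed by applying the alternating direction method of multipliers (ADMM) [1], [2] to

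$$\min_{x,y}\ \Phi(x,y)\equiv\phi(x)+\psi(y)\ :\ Ax+By=c. \tag{1}$$

Very often the convex functions $\phi,\psi$ are *separable*, meaning that they are sums of functions of one coordinate each. All the coupling then sits in the matrices. Linear programs, network flows, support vector machines and the generalized lasso [3] can be written in this way. In the graph-guided fused lasso, for example, $A$ records the edges of a graph and $\psi$ charges for the differences across them.

Zhong and Kwok [4] showed that, for an average of smooth losses, a stochastic ADMM can match the $O(1/T)$ rate that the batch method has after $T$ steps [5]. They left open the strongly convex case, where the batch benchmark is linear convergence [6]. However, that benchmark relies on rank or smoothness conditions that fail for nonsmooth penalties on a graph with cycles. Linear rates can sometimes be recovered from error bounds, but their constants generally depend on the objective and can be arbitrarily poor for a fixed graph. This raises a more basic question: once the constraint matrix is given, how fast can ADMM steps converge, uniformly over the objective?

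We answer this question for separable objectives. Let $C=[A\ \ B]\neq0$, and define

$$\sigma=\min_J\sigma_{\min}(C_J),\qquad \chi=\|C\|/\sigma,$$

where $J$ ranges over the nonempty linearly independent sets of columns. On a graph with $d$ vertices and bounded degree, $\chi=O(d)$. We prove three results.

1. A fixed recursive schedule of linearized ADMM steps reaches accuracy $\epsilon$ in $O(\chi\log^2(1/\epsilon))$ steps.
2. Every splitting method with scalar stepsizes needs order $\chi\log^2(1/\epsilon)/\log\chi$ steps in the worst case, even under strong convexity. For fixed $\chi$, the best uniform rate is therefore $e^{-\Theta(\sqrt T)}$.
3. For $n$ smooth losses with condition number $\kappa$ and any separable penalties, $n+\sqrt{n\kappa}$ sample gradients and $\sqrt\kappa\,\chi$ ADMM steps suffice, up to logarithmic factors.

To our knowledge, the closest earlier result is that of Cole *et al.* [7]. It covers linear programs, is cubic both in a matrix condition number and in the logarithm, and has further polynomial factors in the dimensions.

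**Notation.** All norms are Euclidean or spectral unless indicated, and $\|v\|_H^2=v^THv$. Convex functions are closed and proper, and may take the value $+\infty$. We write $z=(x,y)$ and $\mathrm{prox}_{\eta f}(a)=\arg\min_v f(v)+\|v-a\|^2/(2\eta)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Arithmetic and scalar proximal steps are taken to be exact.

## II. Batch and Stochastic ADMM

ADMM works with the augmented Lagrangian

$$\phi(x)+\psi(y)+\beta^T(Ax+By-c)+\tfrac\rho2\|Ax+By-c\|^2 .$$

It minimizes over $x$, then over $y$, and then takes an ascent step in the multiplier $\beta$. The linearized (inexact Uzawa) version replaces the quadratic term by a separable upper bound. One step then costs a constant number of matrix-vector products and one proximal step for each function.

The ergodic rate is $O(1/T)$ [5]. For general convex functions, no splitting scheme does better, even with the constraint $x=y$ [8], [9]. That constraint has $\chi=\sqrt2$, so separability cannot be dropped from our results.

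In regularized risk minimization,

$$\phi(x)=f(x)+\Omega(x),\qquad f(x)=\frac1n\sum_{i=1}^n\ell_i(x), \tag{2}$$

with smooth losses $\ell_i$ and a simple regularizer $\Omega$. The stochastic average ADMM (SA-ADMM) of [4] stores a quadratic model of each loss and refreshes one model per step.

Known linear rates are of two kinds. The first assumes that $\phi$ is smooth and strongly convex and that $A$ has full row rank, or makes similar assumptions involving $\psi$ [6], [10]. Variance-reduced methods inherit these conditions [11], [12]. Pedregosa *et al.* [12] observe fast convergence without them and describe its explanation as open.

The second kind assumes polyhedral structure or an error bound [13], [14]. The constant then typically involves the objective and the right-hand side. Even for totally unimodular linear programs, the bound of [15] for restarted primal-dual iterations grows polynomially with the magnitude of the data. One exception is an $\ell_1$ penalty with a smooth, strongly convex $\phi$. There, Hoffman's bound gives quadratic growth of the dual and hence a linear rate [16]. We do not improve on that special case.

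## III. Recursively Scaled ADMM (RS-ADMM)

The usual way to speed up a sublinear method is to restart it. This works when a small residual implies a small distance to the solution. No such implication holds uniformly over objectives: in minimizing $\delta z$ over $[0,1]$, every feasible point has residual at most $\delta$.

We instead regard an approximate solution as the exact solution of a nearby problem. For vectors $b$ and $g=(g_x,g_y)$, let

$$S(b,g)=\{(z,\beta):\ Cz=b,\ \ g\in\partial\Phi(z)+C^T\beta\}.$$

These are the primal-dual solutions of $\min\{\Phi(z)-g^Tz:Cz=b\}$, and our target is $S(c,0)$. We will show that a change in $b$ moves $z$ by a controlled amount, and that a change in $g$ moves $\beta$ by a controlled amount. The two cross effects can be arbitrarily large. The algorithm is arranged so that it never needs to bound them.

### A. Algorithm

For data $(b,g)$, one *ADMM step* maps $w=(x,y,\beta)$ to $w^+$ as follows:

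$$\begin{aligned}
y^+&=\mathrm{prox}_{\eta\psi}\big(y+\eta g_y-\eta B^T[\beta+\rho(Ax+By-b)]\big),\\
\beta^+&=\beta+\rho(Ax+By^+-b),\\
x^+&=\mathrm{prox}_{\eta\phi}\big(x+\eta g_x-\eta A^T[\beta^++\rho(Ax+By^+-b)]\big).
\end{aligned}\tag{3}$$

This is linearized ADMM with the cycle started at $y$. The optimality conditions of the two proximal steps show that $w^+\in S(b',g')$, where

$$\begin{bmatrix}g'-g\\ b-b'\end{bmatrix}=H(w-w^+),\qquad
H=\begin{bmatrix}\eta^{-1}I&0&A^T\\0&\eta^{-1}I-\rho B^TB&0\\A&0&\rho^{-1}I\end{bmatrix}. \tag{4}$$

A *solver* takes data $(b,g)$, a starting point $(z_0,\beta_0)$, and radii $R,Q>0$. It returns $(z,\beta,b',g')$ with $(z,\beta)\in S(b',g')$. Algorithm 1 builds accurate solvers from a crude one.

---

**Algorithm 1.** Recursively scaled ADMM (RS-ADMM).

*Base solver* $\mathcal S_0(b,g;z_0,\beta_0;R,Q)$:

1. Set $\eta=\frac{R}{2\|C\|Q}$, $\rho=\frac{Q}{2\|C\|R}$, $T_0=\lceil77\chi\rceil$ and $w_0=(z_0,\beta_0)$.
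2. For $t=0,\dots,T_0-1$, set $w_{t+1}=\frac1{t+2}w_0+\frac{t+1}{t+2}(2w_t^+-w_t)$.
3. Return $w_{T_0-1}^+$ and its data $(b',g')$ from (4).

*Refinements of a solver* $\mathcal S$. Both begin with

$$(z_1,\beta_1,b_1,g_1)\leftarrow\mathcal S(b,g;z_0,\beta_0;R,Q).$$

- $\mathrm{Dual}_{p,q}[\mathcal S]$ then returns $\mathcal S(b_1,g;\ z_0,\beta_1;\ (1+p)R,\ qQ)$.
- $\mathrm{Primal}_{p,q}[\mathcal S]$ then returns $\mathcal S(b,g_1;\ z_1,\beta_0;\ pR,\ (1+q)Q)$.

*Recursion.* With $\delta_k=\frac19\,2^{-2^k}$, let

$$\mathcal S_{k+1}=\mathrm{Primal}_{3\delta_k,\,\delta_k^2}\big[\mathrm{Dual}_{\delta_k,\,\delta_k}[\mathcal S_k]\big].$$

**Output:** $\mathcal S_k(c,0;z_0,\beta_0;R,Q)$.

---

Next, consider (2) with the constraint $Ax=y$, scaled so that $\|A\|\le1$. Let $\Omega$ and $\psi$ be separable, with $\Omega$ $\mu$-strongly convex. Each $\ell_i$ is convex and $L$-smooth, but need not be separable. Put

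$$h(x)=\Omega(x)+\psi(Ax),\quad \kappa=\frac L\mu\ge1,\quad \theta=\frac1{2\sqrt\kappa},\quad \alpha=\frac1{2L\theta},\quad s=\lceil\sqrt n\rceil+1.$$

*Stochastic RS-ADMM* starts from $x_0=v_0=\tilde x_0=0$. In iteration $t$, it draws a multiset $I_t$ of $s$ independent uniform indices and computes

$$\begin{aligned}
\bar x_t&=\theta x_t+\tfrac1s\tilde x_t+(1-\theta-\tfrac1s)v_t,\\
G_t&=\nabla f(\tilde x_t)+\tfrac1s\textstyle\sum_{i\in I_t}\big(\nabla\ell_i(\bar x_t)-\nabla\ell_i(\tilde x_t)\big),\\
x_{t+1}&\approx\mathrm{prox}_{\alpha h}(x_t-\alpha G_t),\\
v_{t+1}&=\bar x_t+\theta(x_{t+1}-x_t).
\end{aligned}\tag{5}$$

Independently, with probability $1/s+\theta/2$, it sets $\tilde x_{t+1}=v_t$ and recomputes the full gradient. Otherwise $\tilde x_{t+1}=\tilde x_t$. The third line of (5) is a separable instance of (1). It is solved by Algorithm 1, with the radii and tolerance given in Appendix D.

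### B. Discussion

The dual refinement accepts the current constraint violation and improves the multiplier. It squares the relative dual error and at most triples the relative primal error. The primal refinement does the reverse. Four calls thus roughly double the number of correct digits on both sides, which gives the $\log^2(1/\epsilon)$ cost.

The penalties are fixed in advance, and no inner products or active-set tests are used. Only $O(\log\log(1/\epsilon))$ vectors are stored.

Several ingredients are known:

- The base solver is Halpern's iteration [17], which was applied to ADMM in [18], [19].
- The number $1/\sigma$ is the condition measure of Dikin, Stewart [20] and Todd [21], used by Vavasis and Ye [22] for interior-point methods.
- Lemma 1 below combines an existence theorem from monotropic programming [23] with proximity bounds of the kind used in [24], [25].
- Treating the primal and dual scales separately recalls double scaling for flows [26] and iterative refinement for linear programs [27].
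- The outer loop (5) is a loopless form of Katyusha [28], [29].

The new parts are the alternating recursion, the resulting uniform rate, and the lower bound. Unlike the method of [7], the recursion never fixes variables at their bounds, which is why it extends beyond polyhedral problems.

### C. Convergence Analysis

The analysis rests on one exchange property, proved in Appendix A.

**Lemma 1.** *Let $\Phi$ be separable and convex, and let $(z_i,\beta_i)\in S(b_i,g_i)$ for $i=1,2$. Then there is $(z,\beta)\in S(b_2,g_1)$ with*

$$\|z-z_1\|\le\|b_2-b_1\|/\sigma,\qquad\|\beta-\beta_2\|\le\|g_2-g_1\|/\sigma .$$

Our main result bounds both optimality residuals, and also the criterion used in [4]. The theorem and its corollary are proved in Appendix B.

**Theorem 1.** *Let $\Phi$ be separable and convex. Suppose that some $(z^*,\beta^*)\in S(c,0)$ satisfies $\|z^*-z_0\|\le R$ and $\|\beta^*-\beta_0\|\le Q$. Let $0<\epsilon\le1/2$ and $k=\lceil\log_2\log_2(1/\epsilon)\rceil$. Then Algorithm 1 takes at most*

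$$312\,\chi\log_2^2(1/\epsilon)$$

*ADMM steps, and returns $(z,\beta)$ and $g'\in\partial\Phi(z)+C^T\beta$ with*

$$\|Cz-c\|\le\epsilon\sigma R,\qquad\|g'\|\le\epsilon\sigma Q. \tag{6}$$

*Moreover, for every $\gamma\ge0$,*

$$\Phi(z)-\Phi(z^*)+\gamma\|Cz-c\|\le\epsilon\sigma R\,(11Q+\|\beta_0\|+\gamma).$$

**Corollary 1.** *If also $B=-I$, $\|A\|\le1$ and $\phi$ is $\mu$-strongly convex, then (6) implies $\|x-x^*\|\le\epsilon(R+\sqrt2\,\sigma Q/\mu)$.*

**Remark 1.** For a prescribed absolute error, the radii enter only through the logarithm, so crude bounds suffice. The algorithm uses $\sigma$ only through $T_0$. If $\sigma$ is unknown, one can double $T_0$ until the computed residuals fall below $\epsilon\|C\|R$ and $\epsilon\|C\|Q$. This costs a constant factor.

One may suspect that the second logarithm is an artifact of the recursion. It is not. Call an algorithm a *splitting method* if it builds its vectors from $0$ and $c$ using

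- linear combinations;
- products with $A$, $B$ and their transposes;
- gradients of $\phi$, when they exist;
- the maps $\mathrm{prox}_{\eta\phi}$ and $\mathrm{prox}_{\eta\psi}$, with scalar $\eta>0$.

All coefficients and stepsizes may depend on the instance in any way. This allows adaptive penalties, restarts, momentum and Anderson acceleration, and it includes RS-ADMM started at zero. The following is proved in Appendix C.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $\chi_0\ge16$ and $0<\epsilon\le\chi_0^{-40}$, there is an instance of (1) with $\phi(x)=\frac12\|x-\mathbf 1\|^2$, a separable convex quadratic $\psi$, $A^TA=I$, $B=-I$, $c=0$ and $\chi\le\chi_0$, on which every splitting method that attains $\|x-x^*\|\le\epsilon\|x^*\|$ with $T$ proximal steps of $\psi$ has*

$$T+1\ \ge\ c_0\,\frac{\chi_0\log^2(1/\epsilon)}{\log\chi_0}.$$

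*The same bound holds for attaining (6) with $R=\|z^*\|$ and $Q=\|\beta^*\|$.*

**Remark 2.** Since $A^TA=I$ on these instances, exact ADMM and SA-ADMM (with $n=1$) are also splitting methods. Hence neither has a linear rate that depends only on $\kappa$ and $\chi$. A squared logarithm is familiar from rational approximation [30] and from alternating-direction methods for commuting linear operators [31]. Theorem 2 shows that it multiplies $\chi$. The theorem does not cover coordinate-dependent stepsizes.

For the stochastic method, we obtain the following. Its proof is in Appendix D.

**Theorem 3.** *In the setting of (5), suppose that there is a primal-dual solution with $\|x^*\|\le R$ and $\|\beta^*\|\le Q$. For $0<\epsilon\le1/2$, stochastic RS-ADMM finds $x$ with $\mathbb E\|x-x^*\|^2\le\epsilon^2R^2$. The expected numbers of sample gradients and of ADMM steps are, respectively,*

$$O\Big((n+\sqrt{n\kappa})\log\frac\kappa\epsilon\Big)\qquad\text{and}\qquad O\Big(\sqrt\kappa\,\chi\log^3\frac{\kappa(1+Q/(\mu R))}{\epsilon}\Big).$$

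The sample count has the same order as that of accelerated methods that are given the exact proximal map of $h$ [28]. No condition is placed on the rank of $A$.

## IV. Applications

For unstructured matrices, $\chi$ can be exponentially large in the dimension. In this section, we bound it for two structured families. Table I compares the guarantees. The comparison is theoretical, and we report no experiments.

**Table I.** Steps needed for accuracy $\epsilon$.

| Method | Assumptions | Dependence on $\epsilon$ | Leading factor depends on |
|---|---|---|---|
| ADMM [5] | convex | $1/\epsilon$ | matrix, radii |
| ADMM [6], [10] | smooth, strongly convex, full row rank | $\log(1/\epsilon)$ | matrix, curvature |
| ADMM [13], [14] | polyhedral structure | $\log(1/\epsilon)$ | matrix, objective, data |
| Cole *et al.* [7] | linear program | $\log^3(1/\epsilon)$ | matrix |
| RS-ADMM | separable convex | $\log^2(1/\epsilon)$ | matrix |

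*Graph-guided penalties.* Let $E$ be the edge-vertex incidence matrix of a graph with $d$ vertices and maximum degree $\Delta\ge1$, possibly with the identity stacked below it. Then $\|E\|^2\le2\Delta+1$. Take $A=E/\|E\|$ and $B=-I$.

Let $(x,y)$ be supported on an independent set of columns of $C$, and put $e=Ax-y$. On the rows whose $y$-columns are not in the set, the chosen columns of $A$ remain independent. These rows therefore contain a nonsingular square submatrix that determines $x$ from $e$. Since $E$ is totally unimodular, the inverse of the corresponding submatrix of $E$ has entries in $\{0,\pm1\}$. Thus $\|x\|\le d\|E\|\|e\|$, and also $\|y\|\le\|x\|+\|e\|$. It follows that $\chi=O(d\sqrt\Delta)$.

Consequently, any convex costs on the vertex values and edge differences are minimized in $O(d\sqrt\Delta\log^2(1/\epsilon))$ steps, provided a primal-dual solution exists. Each step exchanges $O(1)$ numbers between neighbors. This covers $\ell_p$ fusion, quantile losses, and order or Lipschitz constraints. Edge weights are absorbed into $\psi$ and do not affect $\chi$. (On graphs, interior-point methods with dynamic data structures have a smaller asymptotic running time [32], but use very different operations.)

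*Linear programming.* Consider a feasible program $\min\{a^Tz:Cz=c,\ 0\le z\le u\}$, with $C\in\mathbb R^{m\times N}$ and finite $u$. Let $\Phi$ be $a^Tz$ plus the indicator of the box. Every feasible $z$ has $(z,0)\in S(c,a)$. Applying Lemma 1 to an optimal pair and this pair gives an optimal multiplier of norm at most $\|a\|/\sigma$.

We may thus start from zero with $R=\|u\|$ and $Q=\|a\|/\sigma$. After $O(\chi\log^2(1/\epsilon))$ steps, we have a point of the box with

$$\|Cz-c\|\le\epsilon\sigma\|u\|,\qquad a^Tz-a^Tz^*\le11\epsilon\|a\|\|u\|.$$

Let $\bar\kappa$ be the circuit imbalance of $[C\ \ {-I}]$ used in [7], and let $\|C\|_1$ be the largest $\ell_1$-norm of a column. The entries of the inverse of any nonsingular submatrix of $C$ are ratios of entries of a circuit, so $1/\sigma\le m\bar\kappa$. Our bound is therefore

$$O\big(N^{1/2}m\|C\|_1\bar\kappa\,\log^2(1/\epsilon)\big).$$

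The bound in [7] is $N^{3/2}m^2\|C\|_1^2\bar\kappa^3$ times the cube of a logarithm.

## V. Conclusion

We have determined, up to a factor $\log\chi$, how many scalar-stepsize ADMM steps are needed to solve separable convex problems to high accuracy. The answer is $\chi\log^2(1/\epsilon)$. It is attained by a schedule that does not look at the objective, and strong convexity alone does not improve it. It remains open whether the factor $\log\chi$ can be closed, and whether coordinate-dependent stepsizes can remove one factor of $\log(1/\epsilon)$.

## Appendix A: Proof of Lemma 1

We first recall, with proof, the bound of [20], [21].

**Lemma 2.** *If $W$ is a positive diagonal matrix and $v=WC^T\omega$, then $\|v\|\le\|Cv\|/\sigma$.*

*Proof.* Let $P$ be the polyhedron of all $v'$ such that $Cv'=Cv$, $v'_jv_j\ge0$ for all $j$, and $v'_j=0$ whenever $v_j=0$. A recession direction $e$ of $P$ satisfies $0=\omega^TCe=\sum_jv_je_j/W_{jj}$. Every term is nonnegative, so $e=0$. Hence $v$ is a convex combination of vertices of $P$. Each vertex is supported on independent columns, so its norm is at most $\|Cv\|/\sigma$. ∎

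Write $\Phi(z)=\sum_j\Phi_j(z_j)$ and fix $0<\nu<1$. Apply the map $(t,s)\mapsto(t+\nu s,\ s+\nu t)$ to the graph of $\partial\Phi_j$. The first coordinate of the image takes every real value, since $\mathrm{prox}_{\nu\Phi_j}$ is defined everywhere. By monotonicity, every chord of the image has slope in $[\nu,1/\nu]$. The image is therefore the graph of the derivative of a smooth, strongly convex function. Let $\Phi^\nu$ be the separable sum of these functions.

For $i=1,2$, put

$$z_i^\nu=z_i+\nu(g_i-C^T\beta_i),\qquad b_i^\nu=Cz_i^\nu,\qquad g_i^\nu=g_i+\nu z_i.$$

Then $\nabla\Phi^\nu(z_i^\nu)+C^T\beta_i=g_i^\nu$. Minimizing $\Phi^\nu(z)-(g_1^\nu)^Tz$ over the nonempty affine set $Cz=b_2^\nu$ gives $(z^\nu,\beta^\nu)$ with

$$Cz^\nu=b_2^\nu,\qquad\nabla\Phi^\nu(z^\nu)+C^T\beta^\nu=g_1^\nu.$$

By adding an element of $\ker C^T$, we may assume that $\xi=\beta^\nu-\beta_2$ lies in the range of $C$. Separability and the positive chord slopes give positive diagonal matrices $W_1,W_2$ with

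$$z^\nu-z_1^\nu=W_1C^T(\beta_1-\beta^\nu),\qquad z^\nu-z_2^\nu=W_2(g_1^\nu-g_2^\nu-C^T\xi).$$

By Lemma 2, the first identity gives $\|z^\nu-z_1^\nu\|\le\|b_2^\nu-b_1^\nu\|/\sigma$.

Multiplying the second identity by $C$ gives $CW_2C^T\xi=CW_2(g_1^\nu-g_2^\nu)$. Choose $\omega$ with $CW_2C^T\omega=\xi$, and let $v=W_2C^T\omega$. Then $Cv=\xi$, and Lemma 2 yields

$$\|\xi\|^2=\omega^TCW_2C^T\xi=v^T(g_1^\nu-g_2^\nu)\le\|\xi\|\,\|g_1^\nu-g_2^\nu\|/\sigma.$$

These two estimates keep $(z^\nu,\beta^\nu)$ bounded as $\nu\to0$. Any limit point $(z,\beta)$ satisfies $Cz=b_2$ and both claimed inequalities. Finally, let $s^\nu=g_1^\nu-C^T\beta^\nu$. Inverting the map above shows that

$$\big(z^\nu-\nu s^\nu,\ s^\nu-\nu z^\nu\big)/(1-\nu^2)$$

lies in the graph of $\partial\Phi$. This graph is closed, so $g_1-C^T\beta\in\partial\Phi(z)$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Call an input $(b,g;z_0,\beta_0;R,Q)$ *valid* if $S(b,g)$ contains some $w^*=(z^*,\beta^*)$ with $\|z^*-z_0\|\le R$ and $\|\beta^*-\beta_0\|\le Q$. A solver has *quality* $(p,q,M)$ if, on every valid input,

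$$\|b'-b\|\le p\sigma R,\quad\|g'-g\|\le q\sigma Q,\quad\|z-z_0\|\le MR,\quad\|\beta-\beta_0\|\le MQ.$$

**Lemma 3.** *$\mathcal S_0$ has quality $(\frac1{18},\frac1{18},1+\sqrt6)$.*

*Proof.* Let $D=\mathrm{diag}(\eta^{-1}I,\eta^{-1}I,\rho^{-1}I)$. Since $\eta\rho\|C\|^2=1/4$, we have $\frac12D\preceq H\preceq\frac32D$. Hence

$$\|w_0-w^*\|_H^2\le\tfrac32(R^2/\eta+Q^2/\rho)=6\|C\|RQ.$$

The operator $\mathcal M(z,\beta)=(\partial\Phi(z)+C^T\beta-g,\ b-Cz)$ is monotone, and (4) says that $H(w-w^+)\in\mathcal M(w^+)$. So $w\mapsto w^+$ is firmly nonexpansive in $\|\cdot\|_H$ and fixes $w^*$. Thus $U(w)=2w^+-w$ is nonexpansive.

We use the following theorem of Lieder [17]. If $U$ is nonexpansive on a Hilbert space, $U(w^*)=w^*$, and $w_{t+1}=\frac1{t+2}w_0+\frac{t+1}{t+2}U(w_t)$, then

$$\tfrac12\|w_t-U(w_t)\|\le\|w_0-w^*\|/(t+1).$$

Take $t=T_0-1$. By (4) and $D^{-1}\preceq\frac32H^{-1}$,

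$$\eta\|g'-g\|^2+\rho\|b'-b\|^2\le\tfrac32\|w_t-w_t^+\|_H^2\le9\|C\|RQ/T_0^2 .$$

So $\|g'-g\|\le\sqrt{18}\,\|C\|Q/T_0\le\sigma Q/18$, and likewise $\|b'-b\|\le\sigma R/18$.

By induction, all $w_t$ and $w_t^+$ lie within $H$-distance $\|w_0-w^*\|_H$ of $w^*$. Hence $\|w_t^+-w^*\|_D^2\le12\|C\|RQ$, which gives $\|z-z^*\|\le\sqrt6R$ and $\|\beta-\beta^*\|\le\sqrt6Q$. ∎

**Lemma 4.** *Let $\mathcal S$ have quality $(p,q,M)$ with $0<p,q\le1$, and put $M'=M(1+\max\{p,q\})$. Then $\mathrm{Dual}_{p,q}[\mathcal S]$ has quality $(3p,q^2,M')$, and $\mathrm{Primal}_{p,q}[\mathcal S]$ has quality $(p^2,3q,M')$.*

*Proof.* For the dual refinement, apply Lemma 1 with $(z^*,\beta^*)$ as the first pair and the output of the first call as the second. This gives a point of $S(b_1,g)$ whose primal part is within $pR$ of $z^*$ and whose multiplier is within $qQ$ of $\beta_1$. The second call is therefore valid, and its output satisfies

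$$\|b'-b\|\le p(1+p)\sigma R+p\sigma R\le3p\sigma R,\qquad\|g'-g\|\le q^2\sigma Q,$$

$$\|z-z_0\|\le M(1+p)R,\qquad\|\beta-\beta_0\|\le MqQ+MQ.$$

For the primal refinement, apply Lemma 1 with the two pairs in the opposite order. This gives a point of $S(b,g_1)$ whose primal part is within $pR$ of $z_1$ and whose multiplier is within $qQ$ of $\beta^*$. The second call is again valid, and the same estimates hold with the two sides exchanged. ∎

*Proof of Theorem 1.* Note that $\delta_0=1/18$ and $\delta_{k+1}=9\delta_k^2$. Suppose that $\mathcal S_k$ has quality $(\delta_k,\delta_k,M_k)$. Two applications of Lemma 4 show that $\mathcal S_{k+1}$ has quality $(9\delta_k^2,3\delta_k^2,M_{k+1})$, where

$$M_{k+1}=M_k(1+\delta_k)(1+3\delta_k)\le M_ke^{4\delta_k}.$$

Since $\sum_k\delta_k<0.091$ and $(1+\sqrt6)e^{0.364}<5$, every $\mathcal S_k$ has quality $(\delta_k,\delta_k,5)$.

For the stated $k$ we have $\delta_k\le\epsilon$, which proves (6). The number of steps is $4^kT_0\le4\log_2^2(1/\epsilon)\cdot78\chi$. Finally, $g'-C^T\beta\in\partial\Phi(z)$ gives

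$$\Phi(z)-\Phi(z^*)\le g'^T(z-z^*)-\beta^T(Cz-c)\le6\epsilon\sigma QR+(\|\beta_0\|+5Q)\,\epsilon\sigma R.$$

Adding $\gamma\|Cz-c\|\le\gamma\epsilon\sigma R$ completes the proof. ∎

*Proof of Corollary 1.* Apply Lemma 1 to $(z,\beta)$ and $(z^*,\beta^*)$, in this order. It gives $(\hat z,\hat\beta)\in S(c,g')$ with $\|\hat z-z\|\le\epsilon R$. Since $C(\hat z-z^*)=0$, we have $\hat y-y^*=A(\hat x-x^*)$, and strong monotonicity gives

$$\mu\|\hat x-x^*\|^2\le g'^T(\hat z-z^*)\le\sqrt2\,\|g'\|\,\|\hat x-x^*\|.$$

The claim follows from the triangle inequality. ∎

## Appendix C: Proof of Theorem 2

The instance contains ill-conditioned blocks at $K$ different scales of curvature. We show that each proximal step is useful at only a bounded number of these scales. The tool is the following inequality.

**Lemma 5.** *Let $F(s)=P(s)/\prod_{k=0}^T(s+\omega_k)$, where all $\omega_k>0$ and $\deg P\le T+1$. Suppose that $|F|\le1$ on $[0,\infty)$. Let $s_1>0$ and $\Lambda>1$, and suppose that $P$ vanishes to order at least $l$ at $s_0=s_1/\Lambda$. Then*

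$$|F(s_1)|\le\Lambda^{-l/2}\prod_{k=0}^T\Big(1+2\Lambda\frac{\sqrt{s_1\omega_k}}{s_1+\omega_k}\Big).$$

*Proof.* The function $\lambda\mapsto P(-\lambda^2)/\prod_k(\lambda+\sqrt{\omega_k})^2$ is bounded and holomorphic on the closed right half-plane. Its modulus is at most $1$ on the imaginary axis. By the maximum principle,

$$|P(s)|\le\prod_k\big(\sqrt{|s|}+\sqrt{\omega_k}\big)^2\qquad\text{for all }s\in\mathbb C.$$

Apply Hadamard's three-circles theorem to $P(s)/(s-s_0)^l$, with radii $s_1\Lambda^{-2}$, $s_1$ and $s_1\Lambda^2$. On the inner and outer circles, $|s-s_0|$ is at least $s_0(1-1/\Lambda)$ and $s_0(\Lambda^3-1)$, respectively. The product of these two numbers is at least $\Lambda(s_1-s_0)^2$. Hence

$$|P(s_1)|\le\Lambda^{-l/2}\prod_k\big(\sqrt{s_1}/\Lambda+\sqrt{\omega_k}\big)\big(\Lambda\sqrt{s_1}+\sqrt{\omega_k}\big).$$

Expand each factor and divide it by $s_1+\omega_k$. ∎

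**The instance.** Put

$$\Lambda=\frac{\chi_0^2}4\ge64,\qquad K=\Big\lfloor\frac{\log(1/\epsilon)}{20\log\Lambda}\Big\rfloor\ge1,\qquad \Gamma=\Lambda^{2K}\le\epsilon^{-1/10}.$$

The map $t(s)=\Gamma(1+s)/(\Gamma+s)$ sends $[0,\infty)$ onto $[1,\Gamma)$. Let $\tau_i=t(\Lambda^{2i-1})$ for $1\le i\le K$, and let $\mathcal I=[1/\Lambda,1/2]$.

A block with parameters $(\tau,t,u)$ is the problem

$$\min_{x\in\mathbb R,\ y\in\mathbb R^2}\ \tfrac12(x-1)^2+\tfrac12(\tau y_1^2+ty_2^2)\ :\ ax=y,\qquad a=(\sqrt{1-u},\sqrt u)^T.$$

Its solution is $x^*=1/(1+\tau+\xi)$, where $\xi=(t-\tau)u$. Take the direct sum of these blocks over $\tau\in\{\tau_1,\dots,\tau_K\}$ and over a grid of mesh at most $\Gamma^{-4}$ on $[1,\Gamma]\times\mathcal I$. At most $K\Gamma^9\le\Gamma^{10}$ blocks are needed.

We have $\|C\|=\sqrt2$. Within a block, the columns are unit vectors whose inner products have modulus at most $\sqrt{1-u}$. Thus $\sigma^2\ge1-\sqrt{1-1/\Lambda}\ge1/(2\Lambda)$, and $\chi\le2\sqrt\Lambda=\chi_0$.

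Also $\|x^*\|\le\Gamma^5$, $\|z^*\|\le\sqrt2\,\Gamma^5$ and $\|\beta^*\|\le\Gamma^6$. Using Corollary 1 for (6), either accuracy requirement of the theorem implies

$$\|x-x^*\|\le\epsilon\Gamma^7\le\Gamma^{-3}. \tag{7}$$

We will deduce that

$$T+1\ge K^2\sqrt\Lambda\,\log\Lambda/72. \tag{8}$$

This proves the theorem, because $K\ge\log(1/\epsilon)/(40\log\Lambda)$. If $T+1>\Gamma$, then (8) is immediate, so assume $T+1\le\Gamma$.

**Step 1: the form of the output.** Run the method, and freeze all the scalars that it used. The same operations can then be applied to a block with arbitrary parameters.

Fix $\tau$. Let $\eta_1,\dots,\eta_T$ be the stepsizes of the proximal steps of $\psi$, and let $\Pi_k(t)=\prod_{j\le k}(t+1/\eta_j)$. We claim that, after $k$ such steps, all vectors in the $x$-space and in the constraint space have the respective forms

$$\frac{P}{\Pi_k}\qquad\text{and}\qquad\frac{P\,a+(t-\tau)\sqrt u\,\tilde P\,(0,1)^T}{\Pi_k}.$$

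Here $P$ and $\tilde P$ are polynomials in $(t,\xi)$ of total degree at most $k$ and $k-1$, with $\tilde P=0$ when $k=0$.

Linear combinations, products with $A$, and the operations on $\phi$ clearly preserve these forms. A product with $A^T$ gives the numerator $P+\xi\tilde P$, of degree at most $k$. A proximal step of $\psi$ with stepsize $\eta$ multiplies the denominator by $t+1/\eta$ and maps $(P,\tilde P)$ to

$$\frac1{1+\eta\tau}\Big((t+1/\eta)P,\ \ (\tau+1/\eta)\tilde P-P\Big).$$

Older vectors are brought to the new denominator by multiplying their numerators by $t+1/\eta$. This proves the claim.

For the output $x=x(t,u)$, define

$$r(t,u)=1-(1+\tau+\xi)\,x=(1+\tau+\xi)(x^*-x). \tag{9}$$

Then $\Pi_Tr$ is a polynomial in $(t,\xi)$ of total degree at most $T+1$. Let $\|r\|_\infty$ denote the maximum of $|r|$ on $[1,\Gamma]\times\mathcal I$.

**Step 2: from the grid to the rectangle.** Markov's inequality bounds the derivative of a degree-$j$ polynomial on an interval of length $\lambda$ by $2j^2/\lambda$ times its maximum modulus. It gives $|\partial_ur|\le5\Gamma^2\|r\|_\infty$.

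On $[1,\Gamma]$ we have $0\le\Pi_T'/\Pi_T\le\Gamma$. So $\Pi_T$ varies by a factor of at most $e$ on any subinterval of length $1/\Gamma$. Applying Markov's inequality there to $\Pi_Tr$ gives $|\partial_tr|\le(2e\Gamma^3+\Gamma)\|r\|_\infty$.

Since the mesh is at most $\Gamma^{-4}$ and $\Gamma\ge4096$, the maximum of $|r|$ on the grid is at least $\frac12\|r\|_\infty$. By (7) and (9), for every $\tau=\tau_i$,

$$\|r\|_\infty\le2(1+\Gamma)\Gamma^{-3}\le4\Gamma^{-2}. \tag{10}$$

**Step 3: a scale with few useful steps.** Expand $r(t,u)=\sum_lc_l(t)\,\mathsf T_l(u)$, where $\mathsf T_l$ is the Chebyshev polynomial of degree $l$ transplanted to $\mathcal I$. Then $|c_l|\le2\|r\|_\infty$ on $[1,\Gamma]$.

Since $\xi=(t-\tau)u$, the coefficient of $u^j$ in $\Pi_Tr$ is divisible by $(t-\tau)^j$. Only powers $j\ge l$ contribute to $c_l$. So $\Pi_Tc_l$ has degree at most $T+1$ and is divisible by $(t-\tau)^l$.

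Substitute $t=t(s)$, and multiply numerator and denominator by $(s+\Gamma)^{T+1}$. For $\tau=\tau_i$, the function $c_l(t(s))$ then has the form in Lemma 5, with a zero of order at least $l$ at $\Lambda^{2i-1}$. The numbers $\omega_0,\dots,\omega_T$ depend only on $\Gamma$ and the stepsizes, and not on $i$ or $l$.

For any $\omega=\Lambda^{2i_0}$ with $i_0$ real, we have $\sqrt{\Lambda^{2i}\omega}/(\Lambda^{2i}+\omega)\le\Lambda^{-|i-i_0|}$. Hence

$$\sum_{i=1}^K\log\Big(1+2\Lambda\frac{\sqrt{\Lambda^{2i}\omega}}{\Lambda^{2i}+\omega}\Big)\le2\sum_{j\ge0}\log(1+2\Lambda^{1-j})\le4\log\Lambda.$$

Sum this over $\omega_0,\dots,\omega_T$. For some $i$, the product in Lemma 5 at $s_1=\Lambda^{2i}$ is then at most $\Lambda^{l_0/2}$, where $l_0=8(T+1)/K$. Fix this $i$, and put $\tau=\tau_i$ and $t^*=t(\Lambda^{2i})$. We obtain

$$|c_l(t^*)|\le2\|r\|_\infty\min\{1,\Lambda^{(l_0-l)/2}\}. \tag{11}$$

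**Step 4: extrapolation.** By (9), the polynomial $r(t^*,\cdot)$ equals $1$ at $u_0=-(1+\tau)/(t^*-\tau)$. From $\tau\le1+\Lambda^{2i-1}$ and $t^*\ge\Lambda^{2i}/2$, we get $|u_0|\le3/\Lambda$.

The affine map from $\mathcal I$ to $[-1,1]$ thus sends $u_0$ to a point of modulus at most $1+18/\Lambda\le\cosh(6/\sqrt\Lambda)$. So $|\mathsf T_l(u_0)|\le e^{6l/\sqrt\Lambda}$. Since $\Lambda^{-1/2}e^{6/\sqrt\Lambda}\le1/2$ and $l_0+3\le9\Gamma$, (10) and (11) give

$$1\le\sum_l|c_l(t^*)|\,|\mathsf T_l(u_0)|\le8\Gamma^{-2}(l_0+3)\,e^{6l_0/\sqrt\Lambda}\le\frac{72}\Gamma\,e^{6l_0/\sqrt\Lambda}.$$

As $\Gamma/72\ge\Gamma^{1/3}$, it follows that $l_0\ge\sqrt\Lambda\,\log\Gamma/18$. This is (8). ∎

## Appendix D: Proof of Theorem 3

We compute each $x_{t+1}$ to within $\zeta=\epsilon R/(32\sqrt\kappa)$ of the exact proximal point.

**The outer loop.** Define

$$D(x)=f(x)-f(x^*)-\nabla f(x^*)^T(x-x^*)\ge0,$$

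$$V_t=D(v_t)+D(\tilde x_t)+\tfrac\mu4(1+4\theta)\|x_t-x^*\|^2.$$

Condition on the past and drop the index $t$. Let $x^+,v^+$ be the iterates that an exact proximal step would give. The error $\xi=G-\nabla f(\bar x)$ has mean zero. Convexity and smoothness of the $\ell_i$ give

$$\mathbb E\|\xi\|^2\le\tfrac{2L}s\big[D(\tilde x)-D(\bar x)-\nabla D(\bar x)^T(\tilde x-\bar x)\big]. \tag{12}$$

We have $(x-x^+)/\alpha-G\in\partial h(x^+)$ and $-\nabla f(x^*)\in\partial h(x^*)$. Also $\theta/(2\alpha)=L\theta^2=\mu/4$. Strong monotonicity of $\partial h$ therefore yields

$$\theta(\nabla D(\bar x)+\xi)^T(x^+-x^*)\le\tfrac\mu4\big[\|x-x^*\|^2-(1+4\theta)\|x^+-x^*\|^2-\|x^+-x\|^2\big].$$

Smoothness yields

$$D(v^+)\le D(\bar x)+\theta\nabla D(\bar x)^T(x^+-x)+\tfrac\mu8\|x^+-x\|^2.$$

Combine these two inequalities, use $-\theta\xi^T(x^+-x)-\frac\mu8\|x^+-x\|^2\le\|\xi\|^2/(2L)$, and take expectations:

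$$\mathbb E\big[D(v^+)+\tfrac\mu4(1+4\theta)\|x^+-x^*\|^2\big]\le D(\bar x)+\theta\nabla D(\bar x)^T(x^*-x)+\frac{\mathbb E\|\xi\|^2}{2L}+\tfrac\mu4\|x-x^*\|^2.$$

By the definition of $\bar x$,

$$\theta(x^*-x)=\theta(x^*-\bar x)+\tfrac1s(\tilde x-\bar x)+(1-\theta-\tfrac1s)(v-\bar x).$$

By (12) and convexity, the first three terms on the right of the preceding inequality sum to at most $\frac1sD(\tilde x)+(1-\theta-\frac1s)D(v)$. The new snapshot satisfies

$$\mathbb ED(\tilde x^+)=(\tfrac1s+\tfrac\theta2)D(v)+(1-\tfrac1s-\tfrac\theta2)D(\tilde x).$$

Adding this, and using $1/(1+4\theta)\le1-\theta/2$, gives $\mathbb EV^+\le(1-\theta/2)V$.

Since $\|\nabla D\|^2\le2LD$, the function $\sqrt D$ is $\sqrt{L/2}$-Lipschitz. An error of $\zeta$ in $x^+$ moves $v^+$ by at most $\theta\zeta$, so it changes $\sqrt{V^+}$ by at most $\zeta\sqrt{\mu/8+3\mu/4}\le\zeta\sqrt\mu$. By Minkowski's inequality,

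$$\sqrt{\mathbb EV_{t+1}}\le(1-\theta/4)\sqrt{\mathbb EV_t}+\zeta\sqrt\mu.$$

As $V_0\le2LR^2$,

$$\big(\mathbb E\|x_t-x^*\|^2\big)^{1/2}\le\sqrt{8\kappa}\,(1-\theta/4)^tR+\epsilon R/2. \tag{13}$$

Thus $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations suffice. Each uses $2s+n(1/s+\theta/2)$ sample gradients on average. Together with the initial full gradient, this gives the first count.

**The inner problems.** Let $a=x_t-\alpha G_t$ and $a^*=x^*-\alpha\nabla f(x^*)$. Since $\alpha L=\sqrt\kappa$, the computable number

$$r=\|a+\alpha\nabla f(0)\|+(1+\sqrt\kappa)R$$

is at least $\|a-a^*\|$.

The proximal problem is (1) with $\phi(x)=\Omega(x)+\|x-a\|^2/(2\alpha)$, $B=-I$ and $c=0$. For this objective and some $b$,

$$\big(\mathrm{prox}_{\alpha\Omega}(a-\alpha A^T\beta^*),\ Ax^*,\ \beta^*\big)\in S(b,0),$$

$$(x^*,Ax^*,\beta^*)\in S\big(0,\ ((a^*-a)/\alpha,\,0)\big).$$

By Lemma 1, $S(0,0)$ contains a point whose multiplier has norm at most $Q+r/(\alpha\sigma)$. Its $x$-part is $\mathrm{prox}_{\alpha h}(a)$, which lies within $r$ of $x^*=\mathrm{prox}_{\alpha h}(a^*)$. So the starting point $0$ with radii $3r$ and $Q+r/(\alpha\sigma)$ is valid.

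Run Algorithm 1 with accuracy $\delta$. Here $\phi$ is $1/\alpha$-strongly convex, $\sigma\le1$ and $\alpha\le1/\mu$, so Corollary 1 bounds the error by $\delta(5r+2Q/\mu)$. The tolerance $\zeta$ is therefore met in

$$O\Big(\chi\log^2\frac{5r+2Q/\mu}{\zeta}\Big)$$

ADMM steps.

It remains to average over $r$. By (13), $(\mathbb E\|x_t\|^2)^{1/2}\le5\sqrt\kappa R$ for all $t$. The same bound holds for $v_t,\tilde x_t,\bar x_t$ by induction, because they are formed from the $x_t$ by fixed convex combinations and independent coin flips. Since

$$\|a+\alpha\nabla f(0)\|\le\|x_t\|+\sqrt\kappa\,(\|\tilde x_t\|+\|\bar x_t-\tilde x_t\|),$$

we get $\mathbb Er=O(\kappa R)$. The function $\log^2$ is concave on $[e,\infty)$, and $5r/\zeta\ge e$. Jensen's inequality, summed over the outer iterations, gives the second count. ∎
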